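# SCALA: SCAle-based Layer Allocation, and Why SGD Makes It Optimal

Claude

*Autonomous unpublished manuscript*

## Abstract

Many channel pruning methods choose layer widths by comparing batch normalization (BN) scale factors across the whole network. This looks unfounded, because the scales of an internal layer can be multiplied by any positive number without changing the network. Hou et al., who rely on the rule in CHEX, leave its success as an open question.

We show that the explanation lies in the optimizer: SGD on a BN network is also an online algorithm for channel allocation. Give each layer a share of the budget proportional to the sum of its squared scales, which amounts to one randomized global threshold. Along every SGD trajectory, this rule matches the first-order pruning error bound of the best fixed allocation in hindsight. It loses only a factor that tends to one for small steps and a term that does not grow with training time. No assumption on the data, the depth or convergence is needed.

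When weight decay acts mainly on the scales, we prove more: the fourth power of each scale is proportional to the saliency of its channel, with one constant for the whole network. Finally, we bound the gap between first-order and true error independently of the widths, and exhibit networks on which no pruning method does asymptotically better.

## 1. Introduction

Channel pruning makes a convolutional network cheaper by making its layers narrower. It must decide which channels to keep in each layer, and also how many. The second decision is an architecture search.

A popular shortcut is to rank the BN scale factors of all layers together and cut at one percentile [1, 2, 3]. CHEX [3] does so repeatedly during training, regrows channels after each cut, and uses no sparsity penalty. It trusts the scales for the number of channels in a layer, but selects the channels by another criterion. Appendix A.5 of that paper leaves open why this works.

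No property of the trained function can answer the question. A channel's scale can be traded against its outgoing weights, and the next BN cancels any factor common to a layer. The same function therefore has parameterizations that realize every ranking of its channels.

We study instead which parameterization SGD chooses. Our contributions are as follows:

- **Allocation.** We introduce SCALA, a randomized form of the global threshold, and prove that SGD makes it compete with every fixed allocation (Theorem 1). This holds for arbitrary losses, mini-batch orders and learning-rate schedules.
- **Selection.** Each squared scale matches the mean squared gradient of its own channel, up to an error governed by the weight decay on the convolutions (Theorem 2). This survives arbitrary pruning and regrowing if regrown channels recover their last values.
- **Sharpness.** The first-order error describes the true error of wide, regular networks (Theorem 3). On an explicit family, it cannot be improved even by exhaustive search with refitting (Theorem 4).
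- **The role of regrowing.** A single percentile cut can be arbitrarily bad even with perfectly calibrated scales. Under a bounded-spread condition, regrowing repairs it (Proposition 1).

## 2. Methodology

### 2.1. Prunable layers

We call layer $l\in[L]$ *prunable* if two conditions hold.

1. Its channel $j$ outputs $h_j=\mathrm{ReLU}(\gamma_j\hat z_j+\beta_j)$, where $\hat z_j$ is a standardized convolution output.
2. Its channels feed only a convolution $U^l$, which has no other input and is followed by BN.

The internal layers of ResNet blocks, which are the layers CHEX prunes, qualify. The rest of the network is arbitrary. BN uses the statistics of the current batch, and we set its stabilizing constant to zero.

Write $\theta_j=(\gamma_j,\beta_j)$. We also allow the forms $\mathrm{ReLU}(\gamma_j\hat z_j)$ and $\mathrm{ReLU}(\gamma_j(\hat z_j+\beta_j))$, for which $\theta_j=\gamma_j$. We call these two forms *pure scaling*.

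Let $f$ be the mini-batch loss and $\nabla_j=\nabla_{\theta_j}f$. Define
$$a_j=\|\theta_j\|^2,\qquad A_l=\sum_{j\in l}a_j,\qquad y_l=\sum_{j\in l}\|\nabla_j\|^2 .$$
We assume that $a_j>0$ and that batch variances are positive during training.

Multiply $h_j$ by a gate $\xi_j$, and let $g_j=\partial f/\partial\xi_j$ at $\xi\equiv1$. Let $u_j$ be the part of $U^l$ that reads channel $j$. Scaling $\xi_j$, $\theta_j$ or $u_j$ by a positive number has the same effect, and scaling all gates of a layer has no effect. Hence
$$g_j=\langle\theta_j,\nabla_j\rangle=\langle u_j,\nabla_{u_j}f\rangle,\qquad \sum_{j\in l}g_j=0. \tag{1}$$
Back-propagation satisfies (1) even at ReLU kinks, since $x\,\mathrm{ReLU}'(x)=\mathrm{ReLU}(x)$ and the Jacobian of BN annihilates its input.

### 2.2. The pruning stage and its error

**Definition 1 (Randomized pruning).** An *allocation* is a vector $k\in(0,\infty)^L$. For $j\in l$, set $q_j=k_la_j/A_l$. Draw independent $N_j\sim\mathrm{Poisson}(q_j)$ and use the gates $\xi_j=N_j/q_j$. Channels with $N_j=0$ are removed.

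Layer $l$ keeps at most $k_l$ channels in expectation, and about $k_l$ if all its $q_j$ are small. Following [4], we measure the error by the squared change of the loss:
$$\mathcal E(k)=\mathbb E_\xi\big(f(\xi)-f(\mathbf 1)\big)^2.$$
The gates have mean $1$ and variance $1/q_j$. The first-order part of $\mathcal E(k)$ is therefore
$$D^\circ(k)=\sum_j\frac{g_j^2}{q_j}\ \le\ D(k)=\sum_l\frac{S_l}{k_l},\qquad S_l=A_ly_l. \tag{2}$$
The inequality is Cauchy–Schwarz, and it is an equality under pure scaling. The *sensitivity* $S_l$ does not change when the layer is rescaled.

### 2.3. Scale-based layer allocation

Suppose a channel of layer $l$ costs $c_l>0$, and the budget is $\sum_lc_lk_l\le K$.

> **Algorithm 1: SCALA.**
> **Input:** the current BN parameters, costs $c_l$, budget $K$.
> 1. Set $\displaystyle k_l=\frac{K\,A_l}{\sqrt{c_l}\,\sum_{l'}\sqrt{c_{l'}}A_{l'}}$.
> 2. Prune according to Definition 1.

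For a channel budget, $c_l=1$ and $q_j=a_j/\tau$ with $\tau=\sum_lA_l/K$. Channel $j$ then survives when $a_j>\tau E_j$, where the $E_j$ are independent standard exponentials. Thus SCALA is one global threshold with random jitter. It reads no data and no gradients.

## 3. Theoretical Justification

All proofs are in the Appendix.

### 3.1. Allocation across layers

Let the scale parameters of the prunable layers follow SGD with weight decay $\lambda\ge0$:
$$\theta_j(t+1)=(1-\eta_t\lambda)\,\theta_j(t)-\eta_t\nabla_j(t),\qquad \eta_t\lambda<1 .$$
All other parameters may be updated in any way. Let $k(t)$ be the SCALA allocation at step $t$. It is determined before the mini-batch that defines $D_t$ is seen. Put
$$\rho_t=(1-\eta_t\lambda)^2,\qquad \varepsilon_l(t)=\frac{\eta_t^2\,y_l(t)}{2\rho_tA_l(t)},\qquad \varepsilon=\max_{l,\ t<T}\varepsilon_l(t).$$
The number $2\varepsilon_l(t)$ is the squared tangent of the angle through which step $t$ turns the scale vector of layer $l$.

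**Theorem 1 (SGD solves the allocation problem).** *Let $m_0,\dots,m_{T-1}\ge0$ satisfy $m_{t-1}\ge\rho_t^2m_t$, and set $w_t=2m_t\rho_t\eta_t^2$. For every trajectory and every allocation $k$ within the budget,*
$$\sum_{t<T}w_tD_t\big(k(t)\big)\ \le\ (1+\varepsilon)\sum_{t<T}w_tD_t(k)+m_0\sum_l\frac{A_l(0)^2}{k_l}. \tag{3}$$

**Remark.** The competitor $k$ may be chosen with knowledge of the whole run, and time $0$ may be any step of training. With $m_t=1$, the last term is independent of $T$. With the discounted choice
$$m_t=\prod_{s=t+1}^{T-1}\rho_s^2, \tag{4}$$
both sums concentrate on recent steps, and the last term shrinks like $\exp(-4\lambda\sum_t\eta_t)$.

The factor $1+\varepsilon$ reflects the step size. We will see that $A_l(t+1)/A_l(t)=\rho_t(1+2\varepsilon_l(t))$, so $\varepsilon_l(t)$ is typically about $\eta_t\lambda$ once the norms have settled.

A single checkpoint therefore stores the sensitivities of its layers. Take $c_l=1$ and the weights (4). Define $V_l$ by $\sum_tw_tD_t^\circ(k)=\sum_lV_l/k_l$, and assume $V_l>0$.

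**Corollary 1 (Checkpoints are calibrated).** *For every layer,*
$$A_l(T)^2=A_l(0)^2\prod_{t<T}\rho_t^2+\sum_{t<T}w_t\big(1+\varepsilon_l(t)\big)S_l(t). \tag{5}$$
*Let $\varrho_l=V_l/A_l(T)^2$ and $\chi^2=\max_l\varrho_l/\min_l\varrho_l$. Then $k(T)$ minimizes $\sum_lV_l/k_l$ over the budget to within the factor $(1+\chi)^2/(4\chi)$. Under pure scaling, if the first term on the right of (5) is at most $\iota A_l(T)^2$ for every $l$, with $\iota<1$, then $\chi^2\le(1+\varepsilon)/(1-\iota)$.*

**Remark.** With standard shifts, $\varrho_l$ is essentially the fraction of gradient energy parallel to the vectors $\theta_j$. Only its variation between layers matters. Even a fourfold variation costs at most a factor $9/8$.

### 3.2. Selection within layers

Theorem 1 concerns layer totals. To reach single channels, let $\theta$ follow SGD with constant step $\eta$ and decay $\lambda>0$. Let $U^l$ follow SGD with step $\eta'>0$ and decay $\lambda'\ge0$. Assume $\eta\lambda,\ \eta'\lambda'\le1/2$.

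We now allow an arbitrary set of channels to be dormant at each step. A dormant channel and the weights touching it are frozen, and later resume from their stored values, as in CHEX. Suppose channel $j$ is active for $T_j$ of the $T$ steps. Let $\bar a_j$ and $\bar y_j$ be the averages of $a_j$ and $\|\nabla_j\|^2$ over those steps.

We call $s_j=\bar a_j\bar y_j$ the *saliency* of the channel. Under pure scaling, it is the score of Optimal Brain Damage [5], with curvature replaced by the mean squared gradient as in [4, 6].

**Theorem 2 (Scales measure saliency).** *Let $\kappa=\eta/(\lambda(2-\eta\lambda))$. For every trajectory and every layer,*
$$\sum_{j\in l}\frac{T_j}{T}\,\big|\bar a_j-\kappa\bar y_j\big|\ \le\ \Delta_l:=\frac{A_l(0)+A_l(T)}{\eta\lambda T}+\frac{2\|U^l_T\|^2}{\eta'\lambda T}+\frac{3\lambda'}{\lambda T}\sum_{t<T}\|U^l_t\|^2, \tag{6}$$
*where $A_l$ and the Frobenius norm of $U^l$ include dormant parameters. If all channels are always active and $\Delta=\sum_l\Delta_l$, then:*

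*(a) Removing the channels with $\bar a_j\le\tau$ removes a total saliency within $\tau\Delta/\kappa$ of the minimum over all sets of the same size.*

*(b) If $\Delta<\sum_j\bar a_j$, the intensities $q_j\propto\bar a_j$ minimize $\sum_js_j/q_j$ subject to $\sum_jq_j=K$, to within the factor $(1-\Delta/\sum_j\bar a_j)^{-2}$.*

*If $\lambda'=0$, and $A_l(t)$ and $\|U^l_t\|\,\|\nabla_{U^l}f_t\|$ stay bounded, then $\Delta_l=O(T^{-1/2})$.*

**Remark.** When $\Delta$ is negligible, $s_j\approx\bar a_j^2/\kappa$. Saliency is then the fourth power of the scale, with the same constant in every layer. For long runs, the relative error is governed by the ratio $\lambda'\|U^l\|^2/(\lambda A_l)$ of the two decay penalties.

This ratio need not be small under ordinary settings, whereas Theorem 1 does not depend on it. The distinction agrees with the experiments in [3], where the scales are useful for allocation but are the weakest of three selection criteria.

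### 3.3. From first-order error to true error

Consider a network built from at most $d$ operations, each a linear map, BN, ReLU or addition. Each tensor has channels, and each channel has entries indexed by sample and position.

Give the channels of a tensor the weights $\pi_j=a_j/A_l$ inside a prunable layer, and uniform probability weights elsewhere. Write $|X_j|$ for the root mean square of a channel, and $|X|^2=\sum_j\pi_j|X_j|^2$.

**Definition 2 (Regular networks).** The unpruned network is $(M,\nu)$-*regular* on a batch if the following hold after some function-preserving rescaling of channels and filters, with $\pi$ held fixed.

1. All tensor entries and BN scales are at most $M$ in absolute value, and all batch standard deviations are at least $1/M$.
2. Each linear map downstream of a prunable layer has the form $Z_i=\sum_j\pi_jT_{ij}X_j+\text{bias}$. Each $T_{ij}$ has operator norm at most $M$, in both the maximum norm and $|\cdot|$.
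3. For each downstream ReLU and each $s\ge\sqrt\nu$, the weighted fraction of its input entries in $[-s,s]$ is at most $Ms$.
4. The loss and its gradient are $M$-Lipschitz functions of the last tensor.

Condition 2 is the mean-field regime, in which no channel has much more influence than its share.

**Theorem 3 (Width-free remainder).** *Let $0<\nu\le1$. If the network is $(M,\nu)$-regular and $k_l\ge1/\nu$ for all $l$, then*
$$\Big|\sqrt{\mathcal E(k)}-\sqrt{D^\circ(k)}\Big|\le C\nu^{3/4},$$
*where $C$ depends only on $M$ and $d$. If the network is $(M,\pi_j^2)$-regular, deleting channel $j$ alone changes the loss by $-g_j+O(\pi_j^{3/2})$.*

**Remark.** Suppose we have pure scaling, regularity at every step, and $k_l,\ k_l(t)\ge1/\nu$. Write $\langle\cdot\rangle_w$ for the $w$-weighted time average and $R$ for the last term of (3). Theorems 1 and 3 and Minkowski's inequality give
$$\langle\mathcal E_t(k(t))\rangle_w^{1/2}\le\sqrt{1+\varepsilon}\,\Big(\langle\mathcal E_t(k)\rangle_w^{1/2}+2C\nu^{3/4}\Big)+\Big(R\Big/\sum_tw_t\Big)^{1/2}.$$
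When every layer gets a constant fraction of the budget, the errors have order $K^{-1/2}$ and the remainder has order $K^{-3/4}$.

### 3.4. Comparison with all sub-models

So far the competitors also prune at random. We now show that, given only the sensitivities, no other method can be guaranteed to do better.

Fix $b_1,\dots,b_L>0$ and a width $n$. Branch $l$ has its own independent inputs $x_0,\dots,x_n$, uniform on $[-1,1]$. It computes
$$h_j=\mathrm{ReLU}\big(\gamma_l\,\mathrm{BN}(x_0+x_j)\big),\qquad o_l=b_l\,\mathrm{BN}\Big(\sum_{j=1}^nh_j\Big).$$
Here $\gamma_l>0$, and BN standardizes with population statistics. The label is $o=(o_l)_l$ plus standard Gaussian noise, and the loss is half the squared error. Let $\bar S_l=\mathbb E S_l$, and call the scales *calibrated* if $A_l\propto\sqrt{\bar S_l}$.

**Theorem 4 (No sub-model does better).** *There is an absolute constant $\omega>0$ with the following property. For $1\le K<n$, every affine function $\tilde o$ of any $K$ channels satisfies*
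$$\mathbb E\|\tilde o-o\|^2\ \ge\ \Big(1-\frac Kn\Big)\frac{\big(\sum_l\sqrt{\bar S_l}\big)^2}{K+L\omega}.$$
*With calibrated scales, SCALA attains this bound up to a factor $1+o(1)$, as $n\to\infty$ and then $K\to\infty$. In contrast, if $b_1$ is strictly largest, keeping the $K$ largest calibrated scales gives error at least $\sum_{l\ge2}b_l^2$.*

In this family, $\frac12\mathbb E\|\tilde o-o\|^2$ is exactly the increase in test loss.

### 3.5. The percentile rule with regrowing

The last claim of Theorem 4 shows that one deterministic cut can lose a factor of order $K$. CHEX, however, cuts repeatedly. By Corollary 1, a layer with $n_l$ active channels has mean squared scale proportional to $\sqrt{V_l/\varrho_l}\,/n_l$. A starved layer therefore develops large scales and is spared by the next cut.

Let $k_l^*=K\sqrt{V_l}/\sum_{l'}\sqrt{V_{l'}}$ be the optimal allocation. Start with any $K$ channels. Each round regrows at least one channel per layer and at most $B$ in total, trains, and keeps the $K$ active channels with the largest $a_j$.

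**Proposition 1 (Regrowing finds the allocation).** *Suppose that at every cut there is $c>0$ such that*
$$e^{-v}\le\frac{a_j\,n_l}{c\,k_l^*}\le e^{v}\quad\text{for all active }j\in l\text{ and all }l.$$
*After $\lceil\max_lk_l^*\rceil$ rounds, and in every later round, each layer keeps at least $e^{-2v}k_l^*-B$ channels. Hence $\sum_lV_l/k_l$ is within the factor $(e^{-2v}-B/\min_lk_l^*)^{-1}$ of its minimum, provided the bracket is positive.*

**Remark.** Here $v$ is a hypothesis. It absorbs the spread of scales within layers, the variation of $\varrho_l$, and the drift of $V_l$ between rounds. The dependence on $B$ favors a decaying regrowth schedule, as used in [3].

## 4. Ablation Analysis

We examine which ingredients the guarantee uses.

**Finite steps.** Under gradient flow, (1) gives $\dot A_l=-2\lambda A_l$. The allocation then equals its initial value forever, whatever the data. All the information comes from the $\eta^2$ term of the discrete update.

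**Unnormalized gradients.** If each layer's scale gradient is normalized to unit length, then $A_l(t+1)=\rho_tA_l(t)+\eta_t^2$. The allocation is again independent of the data.

**Shortcut connections.** If a BN output is added to a shortcut, $\sum_jg_j$ need not vanish. The recursion for $A_l$ acquires a term of first order in $\eta$, and Theorem 1 does not apply. Hou et al. obtain better results by leaving such layers unpruned.

**Momentum.** Let $\theta^l$ collect the $\theta_j$ of layer $l$, with gradient $\nabla^l$. Let the increments $d^l_t=\theta^l(t+1)-\theta^l(t)$ obey
$$d_t^l=\mu d^l_{t-1}-\eta_t\big(\nabla^l(t)+\lambda\theta^l(t)\big),\qquad d^l_{-1}=0,\quad 0\le\mu<1.$$
The guarantee persists with the gradient replaced by this smoothed step. Set $\hat D_t(k)=\sum_lA_l(t)\|d_t^l\|^2/k_l$.

**Proposition 2.** *Let $0<\zeta<1$. Suppose $\|d^l_t\|^2$ and $|A_l(t+1)-A_l(t)|$ are always at most $\frac{\zeta(1-\mu)}2\min\{A_l(t),A_l(t+1)\}$. Then every $k$ within the budget satisfies*
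$$\sum_{t<T}\hat D_t(k(t))\le\Big(\frac{1+\zeta}{1-\zeta}\Big)^2\Big(\sum_{t<T}\hat D_t(k)+\frac12\sum_l\frac{A_l(0)^2}{k_l}\Big).$$

**Unstructured pruning.** The proof of Theorem 1 uses only that each block of parameters is orthogonal to its gradient. Every filter followed by BN is such a block. Take filters as the blocks and single weights as the units, so that (2) is an equality. Then (3) holds for the way randomized global magnitude pruning divides its budget among all these filters.

## 5. Related Works

**Scale-based pruning.** Network Slimming [1] introduced the global threshold together with a LASSO penalty, and [2, 3] apply the threshold during training. Ye et al. [7] observed that rescaling undermines criteria based on weight norms. Gradient-based criteria [4, 5, 6] measure saliency explicitly. Conservation laws and gradient flow have been used to study pruning scores [8, 9]. We know of no earlier optimality guarantee for an allocation read from BN scales.

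**Provable pruning.** Sampling channels and reweighting the survivors is standard [10, 11], and [10] derives layer budgets from sensitivities computed on data. More recent work bounds the error of compressing wide networks [12, 13, 14]. These results analyze a given or random network. Ours uses the way the network was trained. The example in Theorem 4 adapts the equicorrelated lower bound for column subset selection [15, 16].

**Dynamics of normalized networks.** The norm recursion (7) below, and the resulting equilibrium between weight decay and gradient size, are known [17, 18, 19, 20]. The momentum form appears in [19]. Balance laws for rescaling symmetries, and their modification by noise, are studied in [21, 22, 23]. Our contributions here are the regret identity (8), and the bound (10) that decouples a channel from its outgoing weights.

**Optimal allocation.** The rule $k_l\propto\sqrt{S_l}$ is Neyman's [24], and online algorithms have been designed for this objective [25]. Theorem 1 shows that SGD already runs one.

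## 6. Conclusion

BN scales say nothing about importance until an optimizer fixes their parameterization. SGD fixes it so that each layer's total squared scale tracks the square root of its pruning sensitivity. This is exactly the calibration that makes a single randomized threshold optimal. The layer-level law holds regardless of how the convolutions are trained. The channel-level law follows when their decay penalty is small compared with that of the scales.

# Appendix

## A1. Proofs of Theorem 1 and Corollary 1

By (1), the scale vector of each layer is orthogonal to its gradient. Therefore
$$A_l(t+1)=\rho_tA_l(t)+\eta_t^2y_l(t). \tag{7}$$

Fix the competitor $k$. On $\mathbb R^L$, define the symmetric bilinear form
$$\Psi(x,z)=\sum_l\frac{x_lz_l}{k_l}-\frac{\sigma(x)\sigma(z)}K,\qquad \sigma(x)=\sum_l\sqrt{c_l}\,x_l,$$
and write $\Psi(x)=\Psi(x,x)$. Cauchy–Schwarz gives $\sigma(x)^2\le(\sum_lc_lk_l)\sum_lx_l^2/k_l$, so $\Psi(x)\ge0$.

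By Algorithm 1,
$$D_t(k(t))=\sum_l\frac{A_l(t)y_l(t)}{k_l(t)}=\frac{\sigma(A(t))\,\sigma(y(t))}K.$$
Thus $\Psi(A(t),y(t))=D_t(k)-D_t(k(t))$. Expanding $\Psi$ along (7) gives the exact identity
$$\Psi(A(t+1))-\rho_t^2\Psi(A(t))=2\rho_t\eta_t^2\big[D_t(k)-D_t(k(t))\big]+\eta_t^4\Psi(y(t)). \tag{8}$$

Since $\eta_t^2y_l\le2\varepsilon\rho_tA_l$, the last term satisfies
$$\eta_t^4\Psi(y(t))\le\sum_l\frac{\eta_t^4y_l(t)^2}{k_l}\le2\rho_t\eta_t^2\,\varepsilon D_t(k).$$

Multiply (8) by $m_t$ and sum over $t<T$. For $1\le t<T$, the coefficient of $\Psi(A(t))$ on the left is $m_{t-1}-\rho_t^2m_t\ge0$. The coefficient of $\Psi(A(T))$ is also nonnegative. The left side is therefore at least
$$-m_0\rho_0^2\Psi(A(0))\ge-m_0\sum_l\frac{A_l(0)^2}{k_l}.$$
Rearranging proves (3). ∎

For the corollary, square (7) to get
$$A_l(t+1)^2=\rho_t^2A_l(t)^2+2\rho_t\eta_t^2\big(1+\varepsilon_l(t)\big)S_l(t).$$
Iterating gives (5).

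By Cauchy–Schwarz, the minimum of $\sum_lV_l/k_l$ is $(\sum_l\sqrt{V_l})^2/K$. Let $X$ equal $\sqrt{\varrho_l}$ with probability proportional to $A_l(T)$. The value at $k(T)$ divided by the minimum is $\mathbb EX^2/(\mathbb EX)^2$.

We have $X\in[x,\chi x]$ for some $x>0$, so $(X-x)(\chi x-X)\ge0$. Hence
$$\mathbb EX^2\le(1+\chi)x\,\mathbb EX-\chi x^2\le\frac{(1+\chi)^2}{4\chi}(\mathbb EX)^2.$$
Under pure scaling, $V_l=\sum_tw_tS_l(t)$, and (5) gives $(1-\iota)/(1+\varepsilon)\le\varrho_l\le1$. ∎

## A2. Proof of Theorem 2

Set $g_j(t)=0$ when $j$ is dormant, and let $G_j=\sum_{t<T}g_j(t)$. Identity (1) holds in each sub-model, so $\sum_{j\in l}G_j=0$.

**The scales.** At an active step,
$$a_j(t+1)-a_j(t)=-\eta\lambda(2-\eta\lambda)\big(a_j-\kappa\|\nabla_j\|^2\big)-2\eta(1-\eta\lambda)g_j .$$
At a dormant step $a_j$ does not change, so the increments telescope. Using $2-\eta\lambda\ge1$ and $2(1-\eta\lambda)\le2-\eta\lambda$, we obtain
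$$T_j\,|\bar a_j-\kappa\bar y_j|\le\frac{a_j(0)+a_j(T)}{\eta\lambda}+\frac{|G_j|}\lambda. \tag{9}$$

**The outgoing weights.** Let $\hat u_j(t)$ be the unfrozen part of $u_j(t)$. By (1), the same $g_j$ appears when we expand $\|u_j(t+1)\|^2$. Telescoping gives
$$2\eta'(1-\eta'\lambda')\,G_j=P_j-Q_j,$$
where
$$P_j=\|u_j(0)\|^2+\eta'^2\sum_t\|\nabla_{\hat u_j}f_t\|^2,\qquad Q_j=\|u_j(T)\|^2+\eta'\lambda'(2-\eta'\lambda')\sum_t\|\hat u_j(t)\|^2.$$

Both are nonnegative, and they have the same sum over the layer because $\sum_jG_j=0$. Hence $\sum_j|P_j-Q_j|\le2\sum_jQ_j$. Since $\eta'\lambda'\le1/2$,
$$\sum_{j\in l}|G_j|\le\frac{2\|U_T^l\|^2}{\eta'}+3\lambda'\sum_{t<T}\|U^l_t\|^2. \tag{10}$$
Summing (9) over the layer and inserting (10) proves (6).

**Part (a).** Write $z_j=\kappa\bar y_j$, so that $\kappa s_j=\bar a_jz_j$ and $\sum_j|\bar a_j-z_j|\le\Delta$. Let $I$ be the removed set and $J$ any set of the same size. We have $\bar a_j\le\tau$ on $I$ and $\bar a_j>\tau$ off $I$. Thus
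$$\sum_{I\setminus J}\bar a_jz_j-\sum_{J\setminus I}\bar a_jz_j\le\tau\Big(\sum_{I\setminus J}z_j-\sum_{J\setminus I}z_j\Big)\le\tau\Big(\Delta+\sum_{I\setminus J}\bar a_j-\sum_{J\setminus I}\bar a_j\Big)\le\tau\Delta.$$

**Part (b).** Let $X=\sum_j\bar a_j$ and $Z=\sum_jz_j$. The proposed intensities give the value $XZ/(\kappa K)$, and the minimum is $(\sum_j\sqrt{\bar a_jz_j})^2/(\kappa K)$. The claim follows from
$$\sum_j\sqrt{\bar a_jz_j}\ge\sum_j\min(\bar a_j,z_j)\ge\frac{X+Z-\Delta}2\ge\Big(1-\frac\Delta X\Big)\sqrt{XZ}.$$

**The case $\lambda'=0$.** Let $H_t=\|U_t^l\|^2$. By (1), $H_{t+1}=H_t+\eta'^2\|\nabla_{U^l}f_t\|^2$. If $H_t\|\nabla_{U^l}f_t\|^2\le G^2$ for all $t$, then
$$H_{t+1}^2\le H_t^2+2\eta'^2G^2+\eta'^4G^4/H_0^2.$$
Hence $H_T=O(\sqrt T)$ and $\Delta_l=O(T^{-1/2})$. ∎

## A3. Proof of Theorem 3

**Notation.** Constants $C$ depend only on $M$ and $d$, and may change from line to line. For a tensor, let $X$ be its unpruned value and $\tilde X$ its pruned value. Let $X'$ be the term linear in $\xi-\mathbf 1$ given by the chain rule, and put $R_X=\tilde X-X-X'$.

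Write $\|Y\|_*=(\mathbb E|Y|^2)^{1/2}$. If a pruned BN input is constant, its standardization is defined to be zero.

We prove by induction over the operations that every tensor satisfies:

- **(I)** $X'=\sum_j(\xi_j-1)\pi_jB_j$, summed over prunable channels, where the $B_j$ are deterministic tensors with entries bounded by $C$.
- **(II)** $\|R_X\|_*\le C\nu^{3/4}$.

Both are trivial for tensors that depend on no gate.

For $j\in l$ we have $\pi_j/q_j=1/k_l\le\nu$. Under (I), each entry of $X'$ is a centered sum of independent variables. Its variance is at most $C\sum_j\pi_j^2/q_j\le C\nu$, and its fourth cumulant is at most $C\sum_j\pi_j^4/q_j^3\le C\nu^3$. Thus every entry $x'$ of $X'$ satisfies
$$\mathbb Ex'^2\le C\nu,\qquad\mathbb Ex'^4\le C\nu^2. \tag{11}$$
Together with (II), this gives $\|\tilde X-X\|_*\le C\sqrt\nu$.

**Additions** preserve (I) and (II) by the triangle inequality.

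**Linear maps.** Here $\tilde Z_i=\sum_j\xi_j\pi_jT_{ij}\tilde X_j+\text{bias}$, with $\xi_j=1$ if the input is not a prunable layer. Then
$$Z_i'=\sum_j\pi_jT_{ij}X_j'+\sum_j(\xi_j-1)\pi_jT_{ij}X_j,$$
which satisfies (I) by conditions 1 and 2. The remainder is
$$(R_Z)_i=\sum_j\pi_jT_{ij}(R_X)_j+\sum_j(\xi_j-1)\pi_jT_{ij}(\tilde X_j-X_j).$$

By Jensen's inequality, the first sum has mean square at most $M^2\|R_X\|_*^2$. In the second sum, the gates are independent of each other and of $\tilde X$. Its mean square is therefore at most
$$M^2\sum_j\frac{\pi_j^2}{q_j}\,\mathbb E|\tilde X_j-X_j|^2\le M^2\nu\|\tilde X-X\|_*^2\le C\nu^2.$$
These bounds hold for each $i$, which gives (II).

**Batch normalization.** Let $\mathcal N(z)=Pz/|Pz|$, where $P$ subtracts the mean. At an unpruned channel $z$, put $s=|Pz|\ge1/M$. The derivative is
$$J\delta=\frac{P\delta-\mathcal N(z)\langle\mathcal N(z),\delta\rangle}{s},$$
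with the averaged inner product. It is bounded in the maximum norm by condition 1, so (I) is preserved.

For all $\delta$ and $r$, we claim that
$$|\mathcal N(z+\delta+r)-\mathcal N(z)-J\delta|\le C\big(|r|+|\delta|^2\big).$$
If $|\delta|\le s/2$, combine Taylor's theorem with $|\mathcal N(z+\delta+r)-\mathcal N(z+\delta)|\le4|r|/s$. Otherwise, the left side is at most $2+|\delta|/s\le C|\delta|^2$.

Apply the claim with $\delta=X_j'$ and $r=(R_X)_j$. By (11) and Jensen's inequality, $\mathbb E|X_j'|^4\le C\nu^2$, so (II) follows. The affine step of BN changes only the constants.

**ReLU.** For an entry with value $x$, linear term $x'$ and remainder $r$, the new linear term is $\mathbf 1_{x>0}\,x'$. This preserves (I). The new remainder is at most $|r|+|x'|\mathbf 1_{|x|\le|x'|}$ in absolute value. By (11),
$$\mathbb E\,x'^2\mathbf 1_{|x|\le|x'|}\le C\min(\nu,\nu^2/x^2).$$

Average over the entries using condition 3. Those with $|x|\le\sqrt\nu$ contribute at most $C\nu^{3/2}$. Those with $2^i\sqrt\nu<|x|\le2^{i+1}\sqrt\nu$ contribute at most $C2^{-i}\nu^{3/2}$. Summing over $i\ge0$ gives (II).

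**The loss.** For the last tensor $X$, condition 4 and the chain rule give
$$\Big|f(\xi)-f(\mathbf 1)-\sum_jg_j(\xi_j-1)\Big|\le M|R_X|+\tfrac M2|X'|^2.$$
The right side has $L^2$ norm at most $C\nu^{3/4}$, and the linear term has $L^2$ norm $\sqrt{D^\circ(k)}$. This proves the first claim.

For the second claim, take $\xi_j=0$, all other gates equal to $1$, and $\nu=\pi_j^2$. Then (I) implies (11) directly. The second sum in $R_Z$ vanishes, because channel $j$ is unperturbed before its own gate. The rest of the induction is unchanged. ∎

## A4. Proof of Theorem 4

Fix a branch and standardize its channels. They are independent and identically distributed given $x_0$. Their conditional mean is not constant, and their expected conditional variance is positive. They therefore have a common correlation $r\in(0,1)$.

Put $\omega=(1-r)/r$. Let $\Sigma_k$ be the sum of $k$ given channels, and $\Sigma_n$ the sum of all of them. Then
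$$\operatorname{Var}\Sigma_k=kr(k+\omega),\qquad\operatorname{Cov}(\Sigma_k,\Sigma_n)=kr(n+\omega).$$

**Sensitivities.** The projection of $h_j$ onto $\Sigma_n$ is $\Sigma_n/n$. Hence
$$\frac{\partial o_l}{\partial\xi_j}=\frac{b_l\,(h_j-\Sigma_n/n)}{\sqrt{nr(n+\omega)}},\qquad\mathbb E(h_j-\Sigma_n/n)^2=(1-r)(1-1/n).$$
The label noise gives $\mathbb Eg_j^2=\mathbb E(\partial o_l/\partial\xi_j)^2$. So
$$\bar S_l=n\sum_j\mathbb Eg_j^2=b_l^2\,\omega\,\frac{n-1}{n+\omega}\le b_l^2\omega.$$

**Lower bound.** Channels of other branches are independent of this branch and do not help to predict $o_l$. By symmetry, the best affine predictor from $k$ channels is a multiple of $\Sigma_k$. Its squared correlation with $o_l$ is $k(n+\omega)/(n(k+\omega))$, so its error is
$$\frac{b_l^2\,\omega\,(1-k/n)}{k+\omega}.$$
This formula also holds for $k=0$. Sum over the branches, use $k_l\le K$, and apply
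$$\sum_l\frac{b_l^2}{k_l+\omega}\ge\frac{(\sum_lb_l)^2}{K+L\omega}.$$

**SCALA.** Calibration gives $k_l=Kb_l/\sum_{l'}b_{l'}$. As $n\to\infty$, the probability that some $N_j$ exceeds $1$ tends to zero. Branch $l$ then keeps $N\sim\mathrm{Poisson}(k_l)$ channels with equal gates. For $N\ge1$, its error tends to
$$2b_l^2\Big(1-\sqrt{N/(N+\omega)}\Big)=\frac{b_l^2\omega}N\big(1+O(1/N)\big).$$

The error never exceeds $4b_l^2$. For any fixed $\delta>0$, the event $|N-k_l|>\delta k_l$ has exponentially small probability. The expected total error is thus $(1+o(1))\,\omega(\sum_lb_l)^2/K$.

**One deterministic cut.** All $n>K$ scales of branch 1 exceed all other scales. The remaining branches are deleted, and branch $l$ contributes error at least $b_l^2$. ∎

## A5. Proof of Proposition 1

Consider one cut, and let $\tau$ be the smallest surviving $a_j$. A layer with a survivor has $\tau\le e^vck_l^*/n_l$. So every layer keeps at most $e^vck_l^*/\tau$ channels. Summing over the layers gives $\tau\le e^vc$.

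If $n_l<e^{-2v}k_l^*$, every $a_j$ in layer $l$ exceeds $e^vc\ge\tau$. The layer loses nothing, and so ends the round with at least one more channel than it began with.

Otherwise, the layer keeps at least $n_l-B\ge e^{-2v}k_l^*-B$ channels, because the cut removes at most $B$ in total.

By induction, after $i$ rounds layer $l$ has at least $\min(i,\ e^{-2v}k_l^*-B)$ channels. The error bound follows by comparing $V_l/k_l$ with $V_l/k_l^*$ term by term. ∎

## A6. Proof of Proposition 2

Put $A_l(-1)=A_l(0)$ and
$$Z_l(t)=A_l(t)-\mu A_l(t-1)+\mu\|d^l_{t-1}\|^2.$$
We have
$$2\langle\theta^l(t),d_t^l\rangle=A_l(t+1)-A_l(t)-\|d_t^l\|^2,$$
$$2\langle\theta^l(t),d^l_{t-1}\rangle=A_l(t)-A_l(t-1)+\|d^l_{t-1}\|^2.$$
Taking the inner product of the update with $2\theta^l(t)$ and using (1) gives
$$Z_l(t+1)-Z_l(t)=(1+\mu)\|d_t^l\|^2-2\eta_t\lambda A_l(t).$$
By hypothesis, both $Z_l(t)$ and $Z_l(t+1)$ lie between $(1-\zeta)(1-\mu)A_l(t)$ and $(1+\zeta)(1-\mu)A_l(t)$.

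With $\sigma$ and $\Psi$ as in A1, set $r=(1-\zeta)/(1+\zeta)$ and
$$\Phi_t=\sum_l\frac{Z_l(t)^2}{k_l}-\frac{r\,\sigma(Z(t))^2}K\ \ge\ 0.$$
Factor each difference of squares in $\Phi_{t+1}-\Phi_t$, and bound $Z_l(t)+Z_l(t+1)$ according to the sign of its coefficient. This gives
$$\frac{\Phi_{t+1}-\Phi_t}{2(1-\mu)}\le(1+\mu)\Big[(1+\zeta)\hat D_t(k)-r(1-\zeta)\hat D_t(k(t))\Big]-2\eta_t\lambda(1-\zeta)\Psi(A(t)).$$
Drop the last term and sum over $t$. The claim follows from $\Phi_T\ge0$ and $\Phi_0\le(1-\mu)^2\sum_lA_l(0)^2/k_l$. ∎

## A7. Limitation

The unconditional results concern first-order error and saliency. In Theorem 1, $D$ is the exact first-order error under pure scaling and an upper bound on it with standard shifts. The theorem applies between changes of the active set, and its initialization term can matter in short runs. With momentum, the guarantee concerns the smoothed gradient.

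The passage to true error requires Definition 2, and its constant grows rapidly with depth. For the deterministic percentile rule, we prove optimality only for summed saliency (Theorem 2) and under a spread hypothesis (Proposition 1). Theorem 4 shows that some restriction is unavoidable for a single cut.

We do not analyze accuracy after retraining, and we report no experiments. On layers with exactly redundant channels, careful selection can beat sampling.
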